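# A Factor-of-Three Law for Deterministic Policies in Slowly-Varying Multiarmed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a multiarmed bandit policy that uses no randomization can adapt to an unknown rate of drift. For a fixed number of arms, we answer this up to a factor $\sqrt{\ln T}$, simultaneously for every modulus of continuity of the mean rewards. In particular, one deterministic policy can attain the minimax rates $T^{1-\gamma}$ of a family of Lipschitz or Hölder classes if and only if the exponents $\gamma$ lie within a factor of three. The upper bound is attained by an explicit algorithm, Q-DSEE, which visits the arms periodically and uses a quadratic test in place of the random replays of existing adaptive algorithms. Without knowing the per-round drift $\epsilon$, it has regret $O(\sqrt{T\ln T}+T(\epsilon\ln T)^{1/3})$ for all $\epsilon\le T^{-1/2}$. The exponent $1/2$ in this range cannot be lowered.

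## I. Introduction

A decision-maker in a changing environment must decide how often to re-inspect the options that currently look inferior. The right frequency depends on the speed of change, which is seldom known. The non-stationary multiarmed bandit (MAB) problem is the standard model of this difficulty.

Wei and Srivastava [1] studied slowly-varying environments, in which each mean reward moves by at most $\epsilon=O(T^{-\kappa})$ per round. Motivated by trajectory planning for robots, they sought policies with a predictable structure and extended the deterministic sequencing of exploration and exploitation (DSEE) of [2]. Both of their algorithms are deterministic, and both take $\kappa$ as an input. We ask whether the first property forces the second.

When $\epsilon$ is known, Krishnamurthy and Gopalan [3] improved the bounds of [1] to $O(T(\epsilon\ln T)^{1/3})$ for two arms. They also proved a lower bound of order $T\epsilon^{1/3}$, which agrees with the variation-budget rate of [4]. When the amount of change is unknown, optimal rates are attained up to logarithms in [5]–[8], and Suk [9] treats Hölder classes. All of these adaptive algorithms start bursts of exploration, called replays, at random times. The guarantees we know for deterministic adaptive algorithms need further structure, such as non-increasing means [10] or well-separated breakpoints [11]. For abrupt changes, trade-offs between stationary or static regret and dynamic regret appear in [12]–[14], the last two against an adversary who reacts to the policy.

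This paper makes three contributions.

1. We develop the Quadratic-test DSEE (Q-DSEE) algorithm and bound its regret for every modulus of continuity. To our knowledge, it is the first deterministic algorithm with optimal regret exponents over a polynomial range of unknown drifts.
2. We show that its one-parameter family of tunings dominates all deterministic policies, up to a factor $O(N\sqrt{\ln T})$ for $N$ arms. The factor-of-three law follows.
3. For Lipschitz drift, we obtain the optimal dependence on $N$, up to logarithms, with a second, non-explicit policy.

Q-DSEE combines known ingredients. Sampling an arm at a rate inverse to its estimated gap is due to Abe and Long [15]; see also [16]. Growing epochs with test-triggered restarts appear in [6], [7]. Quadratic statistics can detect signals too weak to estimate [17], a fact used for adaptive confidence sets in [18] and for bandit model selection in [19]. Our observation is that, under slow drift, this gain is exactly large enough to make replays unnecessary.

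Section II states the problem and Section III presents the algorithm. Sections IV and V contain the analysis, Section VI illustrates the rates, and Section VII concludes.

## II. Background & Problem Description

### A. The non-stationary stochastic MAB problem

There are $N\ge2$ arms and a known horizon $T\ge N$. An environment fixes in advance the laws of independent rewards $r_j(t)\in[0,1]$ with means $\mu_j(t)$. At time $t$ a policy selects an arm $j_t$ and observes $r_{j_t}(t)$. It is *deterministic* if $j_t$ is a function of the earlier observations. Its regret is the expectation of
$$\sum_{t=1}^T\Big(\max_j\mu_j(t)-\mu_{j_t}(t)\Big).\tag{1}$$

A *modulus* is a nondecreasing subadditive function $\omega:\mathbb Z_{\ge0}\to[0,1]$ with $\omega(0)=0$. Let $R^\pi(\omega)$ be the supremum of the regret of $\pi$ over environments satisfying
$$|\mu_j(t)-\mu_j(s)|\le\omega(|t-s|)\quad\text{for all }j,s,t.$$
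Thus $R^\pi(0)$ is the worst-case regret under constant means, and $R^\pi(0)\le R^\pi(\omega)$. The slowly-varying environment of [1] with drift $\epsilon$ has $\omega(h)=\min\{1,\epsilon h\}$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### B. Two measures of difficulty

For $L\ge1$ and $D>0$, define
$$\delta_L(\omega)=\min_{1\le w\le T}\Big\{\omega(w)+\sqrt{L/w}\Big\},\qquad \beta_D(\omega)=\max_{h\ge0}\Big\{\omega(h)-\frac hD\Big\}.$$
The first is the usual balance of bias and noise in a window of length $w$. The second measures how far an arm with gap $h/D$ can overtake the best arm between visits $h$ rounds apart.

### C. Results used from the literature

Besides the inequalities of Hoeffding and Pinsker, we use two results.

*Decoupling* [20, Theorem 6.1.1]. Let $\xi$ have independent centered coordinates, let $\xi'$ be an independent copy, and let $A$ have zero diagonal. Then $\mathbb EF(\xi^\top A\xi)\le\mathbb EF(4\xi^\top A\xi')$ for every convex $F$.

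*The META algorithm* [8, Corollary 2], used only in Theorem 5. This randomized policy is given only $N$ and $T$. Its regret is at most $C\ln^3T\,(\sqrt{NT}+(NV_T)^{1/3}T^{2/3})$, where $V_T=\sum_t\max_j|\mu_j(t+1)-\mu_j(t)|$.

## III. The Q-DSEE Algorithm

The algorithm has one parameter $D>0$. Define the following powers of two:

- $H$ is the least that is at least $\max\{2N,64\}$, so that $H\le32N$;
- $L$ is the least that is at least $\ln(7T^4)$;
- $\bar P$ is the largest that is at most $\max\{D/8,2H\}$.

**Timetable.** An epoch has a scale $P\in[H,\bar P]$, which is a power of two, a nominal length $W=LP^2$, and reference means $m_j\in[0,1]$. Put $d_j=\max_im_i-m_j$. The period $h_j$ of arm $j$ is the least power of two that is at least $\max\{H,Pd_j\}$. Hence
$$H\le h_j\le P,\qquad Pd_j\le h_j\le H+2Pd_j.\tag{2}$$

Group the rounds of the epoch into consecutive pairs, called slots. Give each arm $j$ one residue class of slots modulo $h_j/2$, with the classes disjoint. This can be done greedily in increasing order of $h_j$: the earlier classes are unions of classes modulo $h_j/2$, and their total density is at most $2(N-1)/H<1$.

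Arm $j$ is played in both rounds of each of its slots. A full epoch therefore yields $n_j=2W/h_j$ *exploration rewards* from arm $j$. All other rounds exploit a fixed arm with $d_j=0$, and their rewards are ignored.

**Tests.** Let $x_1,x_2,\dots$ be the exploration rewards of arm $j$ in the epoch, each reduced by $m_j$. For a power of two $n\ge2$ and an integer $q\ge1$, let $I_i=\{(i-1)n+1,\dots,in\}$ and
$$Q_j(n,q)=\frac1n\sum_{i=1}^q\Big[\Big(\sum_{s\in I_i}x_s\Big)^2-\sum_{s\in I_i}x_s^2\Big].$$
This statistic is computed when $x_{nq}$ arrives. Running sums make the cost $O(\ln T)$ operations per round.

> **Algorithm 1: Q-DSEE.** Input: $N$, $T$, $D$. Stop after round $T$.
>
> 1. Begin a cycle: set $P\leftarrow H$ and $m_j\leftarrow0$ for all $j$.
> 2. Begin an epoch: compute its timetable and follow it for $W=LP^2$ rounds.
> 3. If $P>H$ and some $Q_j(n,q)$ exceeds $31L\sqrt q$ during the epoch, raise an *alarm* and go to line 1 at once.
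> 4. Otherwise the epoch is *completed*. Set each $m_j$ to the average of its $n_j$ exploration rewards, set $P\leftarrow\min\{2P,\bar P\}$, and go to line 2.

In contrast to the LM-DSEE algorithm of [1], the timetable depends on earlier rewards. Once an epoch begins, however, its whole route is known, and it can only be cut short.

## IV. Analysis of the Q-DSEE Algorithm

**Theorem 1 (*Q-DSEE under an unknown modulus*).** For every $D>0$ and every modulus $\omega$,
$$R^{\text{Q-DSEE}}(\omega)\le CNT\Big(\frac1D+\delta_L(\omega)+\beta_D(\omega)\Big).$$
With probability at least $1-1/T$, the sum (1) obeys the same bound and the number of epochs is at most $1+24T(\delta_L(\omega)+8/D)^2$.

*Proof.* Write $\delta=\delta_L(\omega)$, $\beta=\beta_D(\omega)$ and $\rho=\delta+8/D$. Let $w^*$ attain the minimum defining $\delta$, so that
$$\omega(w^*)\le\delta,\qquad L/\delta^2\le w^*\le T.\tag{3}$$

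If $\rho>1/(2H)$, then $NT\rho\ge T/64$ and the regret bound is trivial. Moreover, every epoch but the last is completed or follows a completed one, so there are at most $1+2T/(LH^2)\le1+8T\rho^2$ epochs. We may therefore assume $\rho\le1/(2H)$. Then every scale satisfies $P\le D/8$, and
$$\omega(h)\le\beta+\frac h{8P}\quad\text{for all }h.\tag{4}$$

**Step 1: concentration.** Within an epoch, let $b_j(t)=\mu_j(t)-m_j$. For a statistic $Q=Q_j(n,q)$, let $b\in\mathbb R^{nq}$ list the values of $b_j(t)$ at its sampling times. Let $\bar b_i$ be the average of $b$ over $I_i$, and set
$$S=n\sum_{i=1}^q\bar b_i^{\,2},\qquad V=\frac1n\sum_{i=1}^q\sum_{s\in I_i}(b_s-\bar b_i)^2.$$
We claim that, with probability at least $1-1/T$, both of the following hold.

(a) In every completed epoch, the average exploration reward of each arm $j$ is within $\sqrt{L/(2n_j)}$ of the average of the corresponding means.

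(b) Every computed statistic satisfies
$$\tfrac14S-\tfrac54V-4L\sqrt q\;\le\;Q\;\le\;\tfrac54S+4L\sqrt q.$$

Condition on a history after which an epoch begins. Consider the rewards that its timetable would collect up to time $T$ if it were never interrupted. They are independent, so $x=b+\xi$, where $b$ is fixed and the $\xi_s$ are independent, centered, and supported in intervals of length one.

We have $Q=x^\top Ax$, where $A$ is block diagonal with $q$ blocks $(\mathbf 1\mathbf 1^\top-\mathrm{Id})/n$. Direct computation gives
$$b^\top Ab=(1-\tfrac1n)S-V,\qquad \|Ab\|^2=(1-\tfrac1n)^2S+\tfrac Vn\le S+V.$$
By Hoeffding's inequality, except with probability $2e^{-L}$,
$$|2b^\top A\xi|\le\sqrt{2L(S+V)}\le\tfrac14(S+V)+2L.$$

The eigenvalues $a_i$ of $A$ satisfy $\sum_ia_i^2\le q$. Let $\lambda=\pm1/(2\sqrt q)$ and let $g$ be an independent standard Gaussian vector. Decoupling and two applications of Hoeffding's lemma give
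$$
\begin{aligned}
\mathbb Ee^{\lambda\xi^\top A\xi}&\le\mathbb Ee^{4\lambda\xi^\top A\xi'}\le\mathbb Ee^{2\lambda^2\|A\xi'\|^2}=\mathbb Ee^{2\lambda g^\top A\xi'}\\
&\le\mathbb Ee^{\lambda^2\|Ag\|^2/2}=\prod_i(1-\lambda^2a_i^2)^{-1/2}\le e^{1/4}.
\end{aligned}
$$
Hence $|\xi^\top A\xi|\le2L\sqrt q$ except with probability $3e^{-L}$. Adding the three parts of $Q$ proves (b) for this statistic.

By Hoeffding's inequality, each instance of (a) fails with probability at most $2e^{-L}$. There are at most $T$ starting times, $T$ arms, and $T$ pairs $(n,q)$. The total failure probability is thus at most $7T^3e^{-L}\le1/T$. From now on we assume (a) and (b).

**Step 2: no alarm occurs at a scale $P\le1/\delta$.** Consider an epoch with $H<P\le1/\delta$. Primes denote quantities of the preceding epoch, which was completed.

We first show that $h_j\ge h_j'/4$. This is clear if $h_j'\le4H$. Otherwise $h_j'\ge8H\ge512$ and $P'd_j'>h_j'/2$. In that case $P'>H$, so the preceding epoch passed its tests. For each arm $i$, the test with $n=n_i'$ and $q=1$ gives $n_i'(m_i-m_i')^2-1\le31L$, and so
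$$|m_i-m_i'|\le4\sqrt{h_i'}/P'.$$
Apply this to arm $j$ and to the previously exploited arm, whose period was $H$. We obtain
$$h_j\ge P'd_j\ge\frac{h_j'}2-4\sqrt{h_j'}-4\sqrt{h_j'/8}\ge\frac{h_j'}4.$$

Since $W\le4W'$, it follows that $n_j\le16n_j'$. By (3), $W\le w^*$, so $\omega(2W)\le2\delta\le2/P$. By (a), throughout the epoch,
$$|b_j(t)|\le2/P+\sqrt{L/(2n_j')}.$$
Every statistic of arm $j$ therefore has
$$S\le\|b\|^2\le n_j\Big(\frac8{P^2}+\frac L{n_j'}\Big)\le\frac{16L}H+16L\le17L.$$
By (b), $Q\le22L+4L\sqrt q<31L\sqrt q$.

**Step 3: regret in one epoch.** We show that an epoch with $P>H$, completed or not, contributes at most
$$CNW(1/P+\delta+\beta)\tag{5}$$
to (1). Let $u\le W$ be its actual duration. If $u\le P$, then (5) holds because $P\le W/P$. Assume $u>P$, and let $\bar u\ge P$ be the largest power of two strictly below $u$.

Let $w$ be the least power of two that is at least $\max\{w^*,P\beta\}$. Either $w\le2w^*$ or $w\le2P\beta$, so (3) and (4) give
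$$\omega(w)\le2(\delta+\beta),\qquad\sqrt{L/w}\le\delta,\qquad P\omega(w)\le2w.\tag{6}$$

Fix an arm $j$, and cut the epoch into segments of $v=\max\{h_j,\min\{w,\bar u\}\}$ rounds. A full segment contains one block of $n=2v/h_j$ exploration rewards of arm $j$. Exactly $q=\lceil u/v\rceil-1\ge1$ segments end strictly before the last round of the epoch, so the test $Q_j(n,q)$ was passed.

If $w\le\bar u$ then $v\ge w$, and otherwise $q=1$. Thus $q\le1+W/w$. Also, either $v\le w$, or $v=h_j$ and each block is a single slot. In both cases $V\le q\,\omega(w)^2$.

By (b), the quantity $S_j=S$ of this test satisfies $S_j\le140L\sqrt q+5q\,\omega(w)^2$. Using (6) and the identities $PL=W/P$ and $PL\sqrt{W/w}=W\sqrt{L/w}$, we get
$$PS_j\le145\,W/P+140\,W\delta+10\,W\omega(w).\tag{7}$$

For $t$ in the $i$-th segment, let $z_j(t)=\bar b_{\min\{i,q\}}$. Each block average is used for at most $2v$ rounds, so
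$$\sum_t\frac{Pz_j(t)^2}{h_j}\le PS_j.\tag{8}$$
Furthermore, $|b_j(t)|\le|z_j(t)|+\omega(2v)$. The AM–GM inequality and (4) give
$$|z_j(t)|\le\frac{Pz_j(t)^2}{h_j}+\frac{h_j}{4P},\qquad\omega(2v)\le2\omega(w)+\beta+\frac{h_j}{4P}.$$
By (2), $h_j/(2P)\le d_j+H/(2P)$. Consequently,
$$|b_j(t)|-d_j\le\frac{Pz_j(t)^2}{h_j}+\frac H{2P}+\beta+2\omega(w).\tag{9}$$

Since $\mu_j(t)=\max_im_i-d_j+b_j(t)$, the regret at time $t$ is at most
$$2d_{j_t}+2\max_j\big(|b_j(t)|-d_j\big).$$
By (2), $\sum_td_{j_t}\le\sum_jn_jd_j\le2NW/P$. To bound the maximum, use (9) with its first term summed over the arms. Summing over $t$ and applying (6)–(8) proves (5).

**Step 4: summation.** An epoch with $P=H$ costs at most $W\le32NW/P$. Every other epoch follows a completed epoch of length at least $W/4$, so their nominal lengths sum to at most $4T$. Hence (1) is at most
$$CNT(\delta+\beta)+CN\sum_{\text{epochs}}W/P.$$

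Let $P_0$ be the largest power of two that is at most $1/\rho$. Then $H\le P_0\le\bar P$, and $LP_0^2\le T$ by (3). By Step 2, every cycle but the last completes an epoch of scale $P_0$. There are thus at most $2T/(LP_0^2)$ cycles.

In each cycle, the initial epochs of scales $H,2H,\dots,P_0$ contribute at most $2LP_0$ to $\sum W/P$. All later epochs have $P\ge P_0$ and together contribute at most $4T/P_0$. Therefore $\sum W/P\le8T/P_0\le16T\rho$.

Similarly, each cycle has at most $L$ initial epochs, and there are at most $4T/(LP_0^2)$ later epochs in all. The number of epochs is at most $6T/P_0^2\le24T\rho^2$.

Finally, the failure of (a) or (b) adds at most $1\le T\delta$ to the expected regret. ∎

**Remark 1 (*The slowly-varying environment*).** If $\omega(h)=\min\{1,\epsilon h\}$ and $\epsilon\le1/D$, then $\beta_D(\omega)=0$. Taking $w=\min\{T,\lceil(L/\epsilon^2)^{1/3}\rceil\}$ in the definition of $\delta_L$ bounds the regret by
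$$CN\big(T/D+\sqrt{T\ln T}+T(\epsilon\ln T)^{1/3}\big).$$
The choice $D=\sqrt T$ covers all $\epsilon\le T^{-1/2}$. The drift term then matches the known-drift bound of [3], including its logarithm.

**Remark 2 (*The role of the quadratic test*).** At a scale $P\gg1/\delta$, an arm with gap $\delta$ is sampled about $w^*/(P\delta)$ times per window of length $w^*$. This is too few to tell whether it has become the best arm in that window. Pooling $q$ windows, however, only requires a threshold of order $L\sqrt q$. The identity $PL\sqrt{W/w}=W\sqrt{L/w}$ shows that the resulting regret per round does not depend on $P$.

## V. Analysis of General Deterministic Policies

### A. Lower bounds

Part (i) below is the standard block construction [3], [4], [9], written for a general modulus. Part (ii) changes an arm only while it is unobserved, a device related to those of [12]–[14].

**Theorem 2 (*Statistical and deterministic limits*).** For every modulus $\omega$:

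(i) Every policy, randomized or not, has $R^\pi(\omega)\ge cT\delta_1(\omega)$.

(ii) Every deterministic policy has
$$R^\pi(\omega)\ge\frac T4\,\beta_{D_\pi}(\omega),\qquad\text{where } D_\pi=\frac{(N-1)T}{8R^\pi(0)}.$$

*Proof.* (i) Cut time into blocks of length $w\le T$. Let $a_t$ be the distance from $t$ to the nearest integer outside its block, and put $\phi(t)=\frac14\min\{\omega(a_t),w^{-1/2}\}$. In block $k$, arm 1 is Bernoulli with mean $\frac12+\sigma_k\phi(t)$, where the $\sigma_k$ are independent uniform signs. The other arms pay $\frac12$.

These environments have modulus $\omega$. Within a block this follows from $|\omega(a)-\omega(a')|\le\omega(|a-a'|)$. Across blocks it follows from $a_s,a_t\le|t-s|$.

Flipping one sign changes the law of the history by a Kullback–Leibler divergence of at most $4/3$. By Pinsker's inequality, the total variation distance is below $5/6$. The regret at time $t$, averaged over the signs, is therefore at least $\phi(t)/12$. At least $T/4$ rounds have $a_t\ge w/4$, and hence $\omega(a_t)\ge\omega(w)/4$. Thus
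$$R^\pi(\omega)\ge cT\min\{\omega(w),w^{-1/2}\}.$$
The same argument with one block and constant $\phi=\frac14T^{-1/2}$ gives $R^\pi(0)\ge c\sqrt T$.

Take the least $w\le T$ with $\omega(w)\ge w^{-1/2}$. Evaluating the definition of $\delta_1$ at $\max\{1,w-1\}$ gives $\delta_1(\omega)\le3w^{-1/2}$. If there is no such $w$, then $\delta_1(\omega)\le2T^{-1/2}$. In either case (i) follows.

(ii) Assume $\beta_{D_\pi}(\omega)>0$, let $h$ attain it, and put $d=\omega(h)/2>h/(2D_\pi)$. Run $\pi$ in the environment where arm 1 always pays $d$ and the others pay $0$. Some arm $j\ne1$ is played on a set $\mathcal T$ of rounds with
$$|\mathcal T|\le\frac{R^\pi(0)}{(N-1)d}<\frac T{4h}.$$
Now let arm $j$ pay $\omega(\min\{h,\operatorname{dist}(t,\mathcal T)\})$ at time $t$, where $\operatorname{dist}(t,\emptyset)=\infty$. The new environment has modulus $\omega$, and $\pi$ makes the same choices and observations in it. At least $T/2$ rounds are at distance $h$ or more from $\mathcal T$. Each of them costs at least $d\ge\beta_{D_\pi}(\omega)/2$. ∎

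### B. The range of deterministic adaptation

**Theorem 3 (*Q-DSEE dominates deterministic policies*).** For every deterministic policy $\pi$, Q-DSEE with $D=D_\pi$ satisfies
$$R^{\text{Q-DSEE}}(\omega)\le CN\sqrt{\ln T}\;R^\pi(\omega)\quad\text{for all moduli }\omega.$$

*Proof.* By definition, $T/D_\pi\le8R^\pi(0)\le8R^\pi(\omega)$. Theorem 2 gives $T\delta_L\le\sqrt L\,T\delta_1\le C\sqrt L\,R^\pi(\omega)$ and $T\beta_{D_\pi}\le4R^\pi(\omega)$. Substitute these bounds in Theorem 1. ∎

Now fix $N$ and let $T\to\infty$. For $\alpha\in(0,1]$ and $\kappa>0$, define
$$\omega_{\alpha,\kappa}(h)=\min\{1,(hT^{-\kappa})^\alpha\},\qquad\gamma(\alpha,\kappa)=\min\Big\{\frac12,\frac{\alpha\kappa}{2\alpha+1}\Big\}.$$
Balancing at $w\asymp T^{2\gamma}$ gives $\delta_1(\omega_{\alpha,\kappa})\asymp T^{-\gamma}$. A sequence of policies, one for each horizon, is *rate-optimal* at $(\alpha,\kappa)$ if $R^\pi(\omega_{\alpha,\kappa})\le T^{1-\gamma+o(1)}$.

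**Theorem 4 (*The factor-of-three law*).** Let $\mathcal F$ be a nonempty set of pairs $(\alpha,\kappa)$. Some sequence of deterministic policies is rate-optimal at every pair in $\mathcal F$ if and only if
$$\sup_{\mathcal F}\gamma\le3\inf_{\mathcal F}\gamma.$$
In particular, for $\alpha=1$ and $\kappa\in[\kappa_1,\kappa_2]$, this is possible exactly when $\min\{\kappa_2,3/2\}\le3\kappa_1$.

*Proof.* Suppose the condition holds, and run Q-DSEE with $D=T^{\sup\gamma}$. Each pair in $\mathcal F$ then has $T^\gamma\le D\le T^{3\gamma}$. Since $\alpha\kappa\ge(2\alpha+1)\gamma$,
$$\omega_{\alpha,\kappa}(h)\le T^{-\gamma}(hT^{-2\gamma})^\alpha\le T^{-\gamma}+hT^{-3\gamma}.$$
Hence $\beta_D\le T^{-\gamma}$, and Theorem 1 gives regret $O(T^{1-\gamma}\sqrt{\ln T})$.

Conversely, suppose two pairs have $\gamma_2>3\gamma_1$ and that $\pi$ is rate-optimal at the second. Then $D_\pi\ge T^{\gamma_2-o(1)}$. Also $\gamma_1<1/2$, so $\alpha_1\kappa_1=(2\alpha_1+1)\gamma_1$. Fix $0<\eta<\min\{\gamma_1,\gamma_2-3\gamma_1\}$ and put $h=\lceil T^{2\gamma_1+\eta}\rceil$. Then
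$$\omega_{\alpha_1,\kappa_1}(h)\ge T^{-\gamma_1+\alpha_1\eta},\qquad h/D_\pi=o(T^{-\gamma_1}).$$
By Theorem 2(ii), the regret at the first pair is at least $T^{1-\gamma_1+\alpha_1\eta}/8$ for large $T$. ∎

### C. Dependence on the number of arms

The bound for Q-DSEE is linear in $N$. For Lipschitz drift this can be improved, because an environment that moves slowly cannot imitate noise. Either the rewards are almost noiseless, or they contain enough randomness to drive a randomized policy.

The proof adapts the counting arguments of Newman [21] and of Trevisan and Vadhan [22], and it establishes existence only. It also uses an index that grows with the time since the last visit, as in [23].

**Theorem 5 (*Many arms*).** For $1\le D\le\sqrt{NT}$, there is a deterministic policy whose regret at every drift $\epsilon\le1/D$ is at most
$$CNT/D+C\ln^3T\,\big(\sqrt{NT}+(N\epsilon)^{1/3}T\big).$$

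*Proof.* Round all rewards down to multiples of $T^{-2}$. This changes the regret by at most $1$ and the drift by at most $T^{-2}$, and the bound absorbs both changes. It suffices to treat the class $\mathcal C$ of environments with rewards on this grid and drift at most $a=2/D$.

**First phase.** In slot $k$, play twice an arm that maximizes
$$U_j(k)=y_l+4a(k-l),$$
breaking ties by index. Here $l$ is the last slot in which $j$ was played, and $y_l,y_l'$ are the two rewards of slot $l$. For an unplayed arm, take $l=0$ and $y_0=1$.

Let $K=10\ln T$. End the phase after the first slot $\tau$ at which
$$\sum_{k\le\tau}(y_k-y_k')^2\ge3(K+a^2T),\tag{10}$$
or when fewer than two rounds remain. A single leftover round is played arbitrarily.

Let $\xi_k,\xi_k'$ be the deviations of $y_k,y_k'$ from their means, and let $\nu_j(k)=\mu_j(2k-1)$. If $l\ge1$, then
$$\xi_l+2a(k-l)\le U_j(k)-\nu_j(k)\le\xi_l+6a(k-l).$$
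If $l=0$, the middle term lies in $[0,1+6ak]$.

The regret in the first round of a slot is at most $\nu-U$ for the best arm plus $U-\nu$ for the chosen arm. Over the phase, the former terms sum to at most
$$\sum_{l\le\tau}\sum_{i\ge1}(|\xi_l|-2ai)_+\le\sum_{l\le\tau}\frac{\xi_l^2}{4a}.$$
The latter terms sum to at most $N+\sum_{l\le\tau}|\xi_l|+3aNT$, because the waiting times $k-l$ telescope for each arm. The second round of a slot costs at most $2a$ more than the first. Since $|\xi|\le a+\xi^2/a$ and $aT\ge1$, the phase costs at most $C(aNT+a^{-1}\sum_{k\le\tau}\xi_k^2)$.

Given the past, the expectation of $\xi_k^2$ is at most that of $(y_k-y_k')^2$. Since $\tau$ is a bounded stopping time, $\mathbb E\sum_{k\le\tau}\xi_k^2\le3(K+a^2T)+1$. The regret of the first phase is therefore at most $C(NT/D+D\ln T)$.

**Probability of a transcript.** Let $z$ be a transcript of the first phase that ends by (10). In every environment of $\mathcal C$, we have $(y_k-y_k')^2\le3(\xi_k^2+\xi_k'^2+a^2)$. Hence $\sum_{k\le\tau}(\xi_k^2+\xi_k'^2)\ge K$ along $z$.

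A $[0,1]$-valued variable with mean $\mu$ equals $y$ with probability at most $1-|y-\mu|\le e^{-(y-\mu)^2}$. Multiplying over the rounds gives $\mathbb P(z)\le e^{-K}=T^{-10}$.

**Second phase.** Assign an independent random tape to each such $z$. After observing $z$, run META with that tape on the remaining rounds.

In a fixed environment, the regret of this phase, as a function of the tapes, is $F=\sum_z\mathbb P(z)X_z$. The $X_z\in[0,T]$ are independent, and $\mathbb EF$ is at most the bound for META in Section II-C. Since $\sum_z\mathbb P(z)^2\le T^{-10}$, Hoeffding's inequality gives
$$\Pr(F>\mathbb EF+1)\le e^{-2T^8}.$$

An environment in $\mathcal C$ is specified by at most $2T^4$ probabilities. Partition their range into cubes of side $T^{-4}$, and choose a representative in $\mathcal C$ from each cube that meets $\mathcal C$. There are at most $e^{8T^4\ln T}<e^{2T^8}$ representatives. Some choice of tapes therefore gives $F\le\mathbb EF+1$ for all of them.

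Within a cube, corresponding reward laws differ by at most $T^{-2}$ in total variation. So $F$ varies by at most $2$ within the cube, whatever the tapes. The chosen tapes thus give $F\le\mathbb EF+5$ throughout $\mathcal C$. Fixing them yields the required deterministic policy. ∎

**Remark 3 (*Sharpness in $N$*).** Up to logarithms, the second term in Theorem 5 is the minimax rate [9]. The first term is also necessary. If a deterministic policy has worst-case regret below $T/8$ at drift $1/D$, then Theorem 2(ii) with $h=\lceil D\rceil$ gives $D_\pi<4D$. This means $R^\pi(0)>(N-1)T/(32D)$.

## VI. Illustration

The table lists the exponent of $T$ in the regret bounds for drift $T^{-\kappa}$ and fixed $N$. The entries are computed from the theorems.

| $\kappa$ | 1/4 | 1/2 | 3/4 | 1 | 3/2 |
|---|---|---|---|---|---|
| SW-UCB# bound of [1], $\kappa$ known | 15/16 | 7/8 | 13/16 | 3/4 | 2/3 |
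| Minimax rate | 11/12 | 5/6 | 3/4 | 2/3 | 1/2 |
| Q-DSEE, $D=T^{1/2}$ | 1 | 5/6 | 3/4 | 2/3 | 1/2 |
| Q-DSEE, $D=T^{1/4}$ | 11/12 | 5/6 | 3/4 | 3/4 | 3/4 |

In each of the last two rows, Theorem 2 shows that no deterministic policy can lower one entry without raising another. The transition is discontinuous. A deterministic policy with stationary regret $T^{1/2+o(1)}$ can have regret $T^{5/6+o(1)}$ at $\kappa=1/2$, but it has linear worst-case regret at every $\kappa<1/2$.

## VII. Conclusions and Future Directions

For a fixed number of arms, we determined the regret profiles available to deterministic policies under unknown drift, up to a factor $\sqrt{\ln T}$. Such a policy needs to know the optimal exponent $\gamma$ only within a factor of three. Periodic exploration with a quadratic test attains this limit.

It remains open whether an explicit policy can match the dependence on $N$ in Theorem 5, and whether the logarithm in Theorem 3 can be removed. Our analysis also assumes that the means are fixed in advance, so drift that reacts to the observed rewards would require a different argument.
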